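\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\en}[1]{\lvert#1\rvert_{\mathrm{e}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\m}[1]{\mathrm{#1}}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{State-Feedback Limiters for Hybrid Angle Control and Almost Global Stability on the Maximal Safe Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid angle control (HAC) makes a grid-forming converter almost globally stable, but only local stability was proved for its current limiter. This paper asks how much stability hard limits must cost. We consider averaged converters with source and dc-link dynamics on a strictly passive linear network, with consistent set-points and a shared bus angle. The maximal safe set consists of the states from which some causal controller can respect the modulation, ac, and dc limits under every sequence of contingencies from a given compact family. Suppose that the operating point is safe with a margin. We prove that a static, locally Lipschitz, full-state-feedback limiter keeps the entire interior of this set invariant without detecting the contingencies. It is inactive near the operating point, and on the nominal network it makes HAC almost globally stable on this set under the original gain condition. The result holds for any number of converters with unrestricted source currents. It also holds for one converter with an upper source current limit, a cap on stored energy, and small dc losses. For several converters with limited sources, safe states can be unrecoverable. We show that almost all of them are recoverable on the nominal network if it can idle strictly within its limits and each source, net of dc losses, can supply half of its bridge's peak current. In that case a local modification and a common timer make any robustly safe controller convergent. The factor one half is optimal for general convex ac limits.
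\end{abstract}

\begin{IEEEkeywords}
grid-forming control, hybrid angle control, current limiting, maximal safe set, almost global stability.
\end{IEEEkeywords}

\section{Introduction}
Grid-forming converters are expected to take over the stabilizing role of synchronous generators, although they tolerate little overcurrent and store little energy. A large disturbance therefore activates their limiters, and a limiter that protects the hardware may prevent the return to normal operation. It matters whether such failures are defects of particular designs or an unavoidable price of protection.

Tayyebi, Anta, and D\"orfler \cite{TAD} introduced \emph{hybrid angle control} (HAC) and proved its almost global asymptotic stability (AGAS) for a model with source, dc-link, filter, and line dynamics; see also \cite{TD22,TVAD}. They noted that no generally satisfactory limiter was known. For their own limiter they proved local stability.

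Several later works address limits rigorously. Safe stabilizing feedback is known for a linear model of one inverter branch \cite{JZ}. A barrier filter gives current safety and boundedness when the dc voltage is constant \cite{RG}. Barrier designs that include the dc link are given in \cite{SMD,AG}, and energy functions for current-limited converters in \cite{ZG,ZW}. In quasi-steady state, the output region of one converter is convex and admits a convergent safe controller \cite{SJZ}. To our knowledge, no result for the bilinear dc--ac model gives stability on the \emph{largest} set on which protection is possible.

For constrained linear systems, convexity is known to link the maximal controlled invariant set to stabilizability \cite{BM,BGW}. For nonlinear systems this link fails in general, and converse theorems such as \cite{MC} assume that a stabilizing controller exists. We establish the link for converters, under the model and information assumptions of Section~\ref{sec:model}.

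Our main result, Theorem~\ref{th:main}, covers networks of converters with unrestricted source currents, and one converter with an upper source limit, an energy cap, and small dc losses. Suppose that some controller can protect the operating point, with a margin, against a family of contingencies. Then HAC with a static full-state-feedback limiter protects almost every state that any controller can protect, and it resynchronizes when the contingencies end. The gain condition of \cite{TAD} is unchanged. For several converters with limited sources, Theorem~\ref{th:half} recovers almost every safe state of the nominal network under a local rating rule, and Proposition~\ref{pr:sharp} shows that the constant in this rule is sharp for convex ac limits.

Several ingredients are borrowed. The incremental energy goes back to \cite{SV}. Stored energy is a familiar coordinate for rectifiers \cite{GSRG} and in convex models of storage \cite{MJS}, and passivity is known to make energy harvesting problems convex \cite{Scr}. A different hidden convexity, concerning the effect of switching, appears in \cite{AFTM}. We also use viability theory \cite{Aub}, interpolation of invariant sets \cite{BM}, smoothing \cite{LSW}, backstepping \cite{KKK}, and a rescaling of measurements like the zoom in \cite{BL}.

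Section~\ref{sec:model} gives the model and defines the maximal safe set. Section~\ref{sec:analysis} proves the main result, Section~\ref{sec:half} treats networks with limited sources, and Section~\ref{sec:end} lists what remains open.

\section{Model Description}\label{sec:model}
\subsection{Preliminaries and Notation}
We write $\n{\cdot}$ for the Euclidean norm, $\psi(\theta)\coloneqq(\cos\theta,\sin\theta)$, and $\mathbb{M}\coloneqq\R/4\pi\mathbb{Z}$. A \emph{body} is a compact convex set with nonempty interior. It is \emph{smooth} if it has exactly one unit outer normal at each boundary point. A \emph{null} set has Lebesgue measure zero. There are $N$ converters with individual parameters. We omit the converter index, and $\sum$ without an index runs over the converters.

\subsection{Modeling the Converters, Network, and Contingencies}
In the dq-frame of the nominal infinite bus, the plant is
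\begin{subequations}\label{eq:plant}
\begin{align}
\tau_\dc\dot i_\dc&=i_{\dc,\m r}-i_\dc,\label{eq:src}\\
c_\dc\dot v_\dc&=i_\dc-g_\dc v_\dc-m^\top i,\label{eq:dc}\\
\m L\dot z&=-\m Az+b+\textstyle\sum\m B\,v_\dc m,\qquad i=\m B^\top z.\label{eq:ac}
\end{align}
\end{subequations}
Each converter has parameters $\tau_\dc,c_\dc,g_\dc>0$, a port matrix $\m B\in\R^{M\times2}$, and filter current $i$. Its inputs are the modulation $m\in\R^2$ and the unconstrained source reference $i_{\dc,\m r}$. The vector $z\in\R^M$ collects the ac inductor currents and capacitor voltages, and $\m L=\m L^\top\succ0$. The infinite-bus model of \cite{TAD} is the case $N=1$, $z=(i,v,i_{\m g})$.

The pair $d\coloneqq(\m A,b)$ is a measurable function of time with values in a compact set $\mc D$ on which $\m A+\m A^\top\succ0$. Changes of $b$ describe sags, phase jumps, and unbalance of the bus voltage. Changes of $\m A$ describe resistive faults and load steps. The nominal network is $d_0=(\m A_0,b_0)\in\mc D$. We fix constants $r>0$, such as the filter resistances, with $z^\top\m A_0z\ge\sum r\n{i}^2$.

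Stack the states as $y\coloneqq(v_\dc,z)$ and $x\coloneqq(y,i_\dc)$. The \emph{energy norm} is given by $\en{y}^2\coloneqq\sum c_\dc v_\dc^2+z^\top\m Lz$. Unless stated otherwise, balls are closed and refer to this norm.

\begin{lemma}[Contraction]\label{le:contr}
There is $\alpha>0$ with the following property. Let two solutions of \eqref{eq:dc}--\eqref{eq:ac} share the signals $m$, $i_\dc$, and $d$, and let a perturbation of energy norm at most $w$ be added to the derivative of one of them. Then their difference satisfies
\[
\en{\Delta y(t)}\le e^{-\alpha t}\en{\Delta y(0)}+w/\alpha .
\]
The same holds for \eqref{eq:ac} alone with shared $v_\dc$, $m$, and $d$.
\end{lemma}
\begin{proof}
The terms containing $m$ cancel in the derivative of $\frac12\en{\Delta y}^2$. Apart from the perturbation, this leaves $-\sum g_\dc\Delta v_\dc^2-\Delta z^\top\m A\Delta z$, which is at most $-\alpha\en{\Delta y}^2$ by compactness of $\mc D$. For \eqref{eq:ac} alone, drop the dc terms.
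\end{proof}

\subsection{Hybrid Angle Control}
With $\theta\in\mathbb M$ the converter angle relative to the bus and gains $\eta,\gamma,\kappa>0$, HAC \cite{TAD} reads
\begin{subequations}\label{eq:hac}
\begin{align}
\dot\theta&=\eta(v_\dc-v_\dc^\star)-\gamma\sin\big((\theta-\theta_{\m r})/2\big),\label{eq:angle}\\
m&=\mu_{\m r}\psi(\theta),\qquad i_{\dc,\m r}=i_\dc^\star-\kappa(v_\dc-v_\dc^\star).\label{eq:nom}
\end{align}
\end{subequations}
The set-points are consistent: $x^\star$ is a steady state of \eqref{eq:plant} for $d_0$ and $m^\star\coloneqq\mu_{\m r}\psi(\theta_{\m r})$. Throughout, each converter satisfies the gain condition of \cite[Th.~2]{TAD},
\begin{equation}\label{eq:gain}
\frac{\eta}{g_\dc}+\frac{\eta(\mu_{\m r}\n{i^\star})^2}{g_\dc}+\frac{\eta(\mu_{\m r}v_\dc^\star)^2}{r}<\gamma .
\end{equation}
Tildes denote deviations from $(\theta_{\m r},x^\star)$. Define
\begin{align*}
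\mc H&\coloneqq\tfrac12\en{\tilde y}^2+\sum\frac{\tau_\dc}{2\kappa}\tilde i_\dc^2,&
\mc L&\coloneqq\mc H+\sum\frac4\eta\Big(1-\cos\frac{\tilde\theta}{2}\Big).
\end{align*}
The next lemma is the estimate of \cite{TAD}, summed over the converters. The Appendix contains the computation.

\begin{lemma}[Dissipation under HAC]\label{le:hac}
There is $\alpha_0>0$ such that \eqref{eq:plant}--\eqref{eq:hac} with $d=d_0$ satisfies
\begin{equation}\label{eq:diss}
\dot{\mc L}\le-\alpha_0\Big(\n{\tilde x}^2+\sum\sin^2(\tilde\theta/2)\Big).
\end{equation}
\end{lemma}

\subsection{Hard Limits and the Maximal Safe Set}
We always require $\n m\le\bar\mu$ and $z\in\mc Z$. The set $\mc Z$ is compact and convex, and it includes the current limits $\n i\le\bar i$. It may also include line and overvoltage limits. On the dc side, with $\underline v>0$ and $\bar i_\dc\ge0$, we consider three settings.
\begin{itemize}
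\item[(S1)] Any $N$, $\underline v\le v_\dc\le\bar v$, and unrestricted source currents, as in \cite{TAD}.
\item[(S2)] $N=1$, $v_\dc\ge\underline v$, $i_\dc\le\bar i_\dc$, and $E\coloneqq\frac12\en y^2\le\bar E$. Moreover, on $\mc D$,
\begin{equation}\label{eq:rate}
\tfrac12(\m A+\m A^\top)\succeq(g_\dc/c_\dc)\,\m L .
\end{equation}
\item[(S3)] Any $N$, $\underline v\le v_\dc\le\bar v$, $|i_\dc|\le\bar i_\dc$, and $\mc D=\{d_0\}$.
\end{itemize}
Let $\mc Y$ be the compact set of allowed $y$, and let $\mc I$ be the set of allowed $i_\dc$. Inputs within their limits are called \emph{admissible}. A steady state for $d_0$ is \emph{interior} if $y\in\inte\mc Y$, $i_\dc\in\inte\mc I$, and $\n m\le\bar\mu$.

\begin{definition}[Maximal safe set]\label{de:safe}
A strategy assigns to every signal $d$ a measurable, locally bounded, admissible input $(m,i_\dc)$ of \eqref{eq:dc}--\eqref{eq:ac}, such that the input on $[0,t]$ depends only on $d$ on $[0,t]$. Let $\mc K$ be the set of $y(0)$ from which some strategy keeps $y(t)\in\mc Y$ for all $t\ge0$ and all $d$. Define $\mc K^\delta$ likewise, with the $\delta$-ball around $y(t)$ kept in $\mc Y$. The maximal safe set is $\mc S\coloneqq\mc K\times\mc I$.
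\end{definition}

A strategy learns each contingency instantly and has no source lag. Every causal controller of \eqref{eq:plant} induces one. Hence no such controller, whether hybrid, predictive, or centralized, is safe from a state outside $\mc S$. By concatenating signals $d$, a solution produced by a safe strategy remains in $\mc K$, and likewise for $\mc K^\delta$.

\begin{assumption}[Protectable operating point]\label{as:main}
The steady state $x^\star$ is interior, and $y^\star\in\mc K^\delta$ for some $\delta>0$.
\end{assumption}

\begin{remark}[Meaning of the assumptions]
First, Assumption~\ref{as:main} is necessary up to the margin: if $y^\star\notin\mc K$, no controller protects even the operating point. For $\mc D=\{d_0\}$, every interior steady state satisfies it. In general it concerns arbitrary sequences of contingencies, which is demanding when resonances are weakly damped.

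Second, (S2) models a source that cannot deliver more than $\bar i_\dc$, while surplus energy can be absorbed, for instance by a chopper. Condition \eqref{eq:rate} says that the dc link leaks more slowly than the ac elements. In \cite[Table~I]{TAD} these rates are $0.125\,\m s^{-1}$ and at least $3.3\,\m s^{-1}$.

Last, the energy cap in (S2) replaces the dc overvoltage limit. If $\frac12z^\top\m Lz\le\bar W$ on $\mc Z$ and $\bar E=\frac12c_\dc\bar v^2+\bar W$, then $v_\dc\le\bar v$ implies the cap, and the cap implies $v_\dc^2\le\bar v^2+2\bar W/c_\dc$. For the same table, with ac limits of $1.2$\,kV and $0.9$\,kA and $\bar v\ge v_\dc^\star$, the two voltage bounds differ by less than $1\%$.
\end{remark}

\section{Closed-Loop Analysis}\label{sec:analysis}
In this section, (S1) or (S2) holds together with Assumption~\ref{as:main}. We show that the safe set is convex in suitable coordinates. We then fill it with nested contractive bodies, turn these into a Lyapunov function, and derive the limiter.

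\subsection{Convexity of the Maximal Safe Set}
We first study a \emph{reduced plant} with state $\xi$. In (S1) it is \eqref{eq:ac}, with $\xi\coloneqq z$ and inputs $(v_\dc,m)$. In (S2) it is \eqref{eq:dc}--\eqref{eq:ac}, with inputs $(i_\dc,m)$, in the \emph{energy coordinates} $\xi\coloneqq(z,E)$. These are smooth coordinates on $v_\dc>0$, and
\begin{align*}
v_\dc(\xi)&=\sqrt{(2E-z^\top\m Lz)/c_\dc},\qquad \dot E=v_\dc i_\dc-p_d(\xi),\\
p_d(\xi)&\coloneqq\frac{2g_\dc}{c_\dc}E+z^\top\Big(\m A-\frac{g_\dc}{c_\dc}\m L\Big)z-b^\top z .
\end{align*}
The function $v_\dc$ is concave, and $p_d$ is convex by \eqref{eq:rate}.

Define $K$ and $K^\delta$ for the reduced plant as in Definition~\ref{de:safe}. Balls still refer to the energy norm, of $z$ in (S1) and of $y$ in (S2). In (S1) we have $\mc K\subset\prod[\underline v,\bar v]\times K$, and in (S2) the set $K$ is the image of $\mc K$. In both cases $\xi^\star\in K^\delta$.

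Let $\Lambda_d(\xi,n)$ be the infimum of $n^\top\dot\xi$ over the admissible inputs. It is positively homogeneous in $n$ and upper semicontinuous in $(d,\xi,n)$.

\begin{theorem}[Hidden convexity]\label{th:convex}
In the coordinates $\xi$, each function $\Lambda_d(\cdot,n)$ is convex, the set $K$ is convex, and every ball of positive radius in $K$ is a smooth body.
\end{theorem}
\begin{proof}
In (S1), the reduced plant is affine in $z$ and in the switching voltages $v_\dc m$, which range over discs. Thus $\Lambda_d(\cdot,n)$ is affine, safe strategies can be averaged, and balls are ellipsoids.

In (S2), write $n=(n_z,n_E)$. If $n_E>0$, then $\Lambda_d\equiv-\infty$. Otherwise
\begin{align}
\Lambda_d(\xi,n)={}&n_z^\top\m L^{-1}(b-\m Az)-\bar\mu\n{\m B^\top\m L^{-1}n_z}\,v_\dc(\xi)\nonumber\\
&+n_E\big(\bar i_\dc v_\dc(\xi)-p_d(\xi)\big),\label{eq:Lambda}
\end{align}
and each term is convex in $\xi$.

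Next, let $\xi_1(t),\xi_2(t)$ result from two safe strategies under the same $d$. Fix convex weights, write $\langle\cdot\rangle$ for the weighted mean over the two solutions, and set $\xi(t)\coloneqq\langle\xi_j(t)\rangle$. Concavity gives $v_\dc(\xi)\ge\langle v_{\dc,j}\rangle\ge\underline v$, and the other state limits are convex. The curve $\xi(t)$ is the solution for the inputs
\[
m\coloneqq\frac{\langle v_{\dc,j}m_j\rangle}{v_\dc(\xi)},\qquad
i_\dc\coloneqq\frac{\dot E+p_d(\xi)}{v_\dc(\xi)}\le\frac{\langle v_{\dc,j}i_{\dc,j}\rangle}{v_\dc(\xi)} .
\]
Hence $\n m\le\bar\mu$ and $i_\dc\le\bar i_\dc$. These inputs depend causally on $d$, so $K$ is convex.

Finally, for a center $y'$ with $v'_\dc>0$,
\[
\tfrac12\en{y-y'}^2=E+E'-z'^\top\m Lz-c_\dc v_\dc'\,v_\dc(\xi)
\]
is smooth and convex in $\xi$, and its gradient vanishes only at the center. This proves the claim on balls.
\end{proof}

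\subsection{Existence of a Safety and Stability Certificate}
Let $\bar K$ be the closure of $K$. A body $S\subset\bar K$ is \emph{invariant} if $\Lambda_d(\xi,n)\le0$ for all $d\in\mc D$, all $\xi\in\partial S$, and all unit outer normals $n$ at $\xi$. It is \emph{contractive} if these inequalities are strict, and \emph{nominally contractive} if they hold strictly for $d_0$. The following test is proved in the Appendix.

\begin{lemma}[Tangency]\label{le:tan}
Let $n$ be a unit outer normal of a body $S\subset\bar K$ at $\xi$, and let $\beta\ge0$. Suppose that solutions $\xi_j:[0,1]\to S$ with admissible inputs and a constant $d$ satisfy $\xi_j(0)\to\xi$ and $n^\top\xi_j(t)\le n^\top\xi-\beta t$. Then $\Lambda_d(\xi,n)\le-\beta$.
\end{lemma}

\begin{proposition}[Invariant and contractive bodies]\label{pr:bodies}
The set $\bar K$ is an invariant body, and there is a smooth contractive body $C_0$ with $\xi^\star\in C_0\subset\inte K$.
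\end{proposition}
\begin{proof}
By Lemma~\ref{le:contr}, the strategy of a point of $K^\delta$ is safe from the whole $\delta$-ball around it. Thus $\bar K$ is a body. Its invariance follows from Lemma~\ref{le:tan} with $\beta=0$, applied to safe solutions starting in $K$.

Let $U$ be the union of the $\delta/2$-balls centered in the closure of $K^\delta$. It is a compact subset of $\inte K$, and so is its convex hull $C_0$. Write $\xi\in\partial C_0$ as a convex combination, with positive weights, of points of $U$. Every outer normal at $\xi$ is an outer normal of $C_0$ at each of these points, hence also of a ball containing that point. Balls are smooth, so $C_0$ is smooth. By convexity of $\Lambda_d(\cdot,n)$, it suffices to check contractivity at $\xi\in U\cap\partial C_0$.

Fix $d$. Choose $\xi_j(0)\to\xi$, each within distance $\delta/2$ of some $\xi_j'(0)\in K^\delta$. Apply to both states an input that keeps $\xi_j'(t)$ in $K^\delta$. By Lemma~\ref{le:contr}, the ball of radius $(1-e^{-\alpha t})\delta/2$ around $\xi_j(t)$ lies in $U$. The change of coordinates is Lipschitz near $\bar K$. Hence, for $t\le1$, this ball contains a Euclidean $\xi$-ball of radius $\beta t$ around $\xi_j(t)$, with $\beta>0$ independent of $j$. So $n^\top\xi_j(t)\le n^\top\xi-\beta t$, and Lemma~\ref{le:tan} applies.
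\end{proof}

The next definition applies to the reduced plant, to \eqref{eq:dc}--\eqref{eq:ac}, and to \eqref{eq:plant}. For a plant with state $\zeta$, let $\mc H_\zeta$ be the part of $\mc H$ that depends on $\zeta$.

\begin{definition}[Certificate]\label{de:cert}
Let $h>0$, and let $\mc O\supset\{\mc H_\zeta\le h\}$ be open. A smooth $V:\mc O\to\R$ is an $h$-certificate if
\begin{itemize}
\item[(C1)] its sublevel sets are compact;
\item[(C2)] $V=\mc H_\zeta$ on $\{\mc H_\zeta\le h\}$, and $V>h$ elsewhere;
\item[(C3)] at each $\zeta\ne\zeta^\star$, some admissible input gives $\dot V<0$ for $d_0$;
\item[(C4)] at each $\zeta$ outside a compact subset of $\mc O$, some admissible input gives $\dot V<0$ for all $d\in\mc D$.
\end{itemize}
\end{definition}

In all three plants, $d$ and the inputs enter through separate summands, and $\mc D$ is compact. So if each $d$ admits an input with $\dot V<0$, the input for the worst $d$ serves all of them. This is why the limiter will not need fault detection.

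\begin{proposition}[Certificate for the reduced plant]\label{pr:cert}
If $\{\mc H_\xi\le h\}\subset\inte K$, then the reduced plant has an $h$-certificate on $\inte K$.
\end{proposition}
\begin{proof}
\emph{Step 1: interpolation.} For bodies $S_0,S_1\subset\bar K$ and $0<s<1$, let $S_s\coloneqq(1-s)S_0+sS_1$. If $n$ is an outer normal of $S_s$ at $\xi=(1-s)\xi_0+s\xi_1$ with $\xi_j\in S_j$, then it is an outer normal of $S_j$ at $\xi_j$ for $j=0,1$. Hence $S_s$ is smooth if $S_0$ is, and by Theorem~\ref{th:convex},
\begin{equation}\label{eq:interp}
\Lambda_d(\xi,n)\le(1-s)\Lambda_d(\xi_0,n)+s\Lambda_d(\xi_1,n).
\end{equation}

Choose $h<h_1<h_2$ with $B\coloneqq\{\mc H_\xi\le h_2\}\subset\inte K$. By Lemma~\ref{le:contr} with the equilibrium inputs, $B$ and all smaller balls around $\xi^\star$ are nominally contractive. Choose $C\coloneqq(1-s_0)C_0+s_0\bar K$ with $s_0<1$ so close to one that $B\subset\inte C$. Then $C\subset\inte K$ is smooth and contractive. By \eqref{eq:interp}, the bodies between $B$ and $C$ are smooth and nominally contractive. Those between $C$ and $\bar K$, except possibly $\bar K$, are smooth and contractive.

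\emph{Step 2: a Lipschitz function.} If $S_0\subset\inte S_1$ have support functions $\sigma_0,\sigma_1$, a point $\xi\in S_1\setminus\inte S_0$ lies on $\partial S_s$ exactly for
\[
s=s(\xi)\coloneqq\max_{\n n=1}\frac{n^\top\xi-\sigma_0(n)}{\sigma_1(n)-\sigma_0(n)} .
\]
This function is Lipschitz. The maximizers are the unit outer normals of $S_s$ at $\xi$. Where $S_s$ is smooth, the maximizer $\nu(\xi)$ is unique and hence continuous, and the gradient, where it exists, equals $\nu/(\sigma_1(\nu)-\sigma_0(\nu))$. Define
\[
V_0\coloneqq\begin{cases}
\mc H_\xi&\text{on }B,\\
h_2+s&\text{on }C\setminus B,\\
h_2+(1-s)^{-1}&\text{on }\inte K\setminus C,
\end{cases}
\]
where $s$ refers to the pairs $(B,C)$ and $(C,\bar K)$, respectively. On $B\setminus\{\xi^\star\}$, let $\nu$ be the direction of $\nabla\mc H_\xi$.

The function $V_0$ is locally Lipschitz with compact sublevel sets. The field $\nu$ is continuous on $\inte K\setminus\{\xi^\star\}$ because $B$ and $C$ are smooth. There, $\nabla V_0=\varrho\nu$ almost everywhere, with $\varrho$ locally bounded between positive constants. Moreover, $\Lambda_d(\xi,\nu(\xi))<0$ for $d=d_0$, and for all $d$ if $\xi\notin\inte C$.

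\emph{Step 3: smoothing.} Take a locally finite smooth partition of unity $(\phi_l)_{l\ge0}$ on $\inte K$ with compact supports. Let $\phi_0$ be supported in $\inte B$ and equal to one on $\{\mc H_\xi\le h_1\}$. Set $V\coloneqq\sum_{l\ge0}\phi_lV_l$, where $V_l$ is a mollification of $V_0$ for $l\ge1$. Then $V$ is smooth and
\[
\nabla V=\sum\nolimits_l\phi_l\nabla V_l+\sum\nolimits_l(V_l-V_0)\nabla\phi_l .
\]
Let $l\ge1$ and let the mollification radius shrink. On the support of $\phi_l$, both $V_l-V_0$ and $\nabla V_l-\varrho_l\nu$ tend to zero uniformly. Here $\varrho_l$ is the mollification of $\varrho$, which stays bounded away from zero. By upper semicontinuity, the strict inequalities of Step 2 persist for directions near $\nu$, uniformly on compact sets. Sufficiently small radii therefore give (C3) and (C4), together with $|V-V_0|<h_1-h$. The last bound gives (C1) and (C2).
\end{proof}

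It remains to restore the dynamics omitted from the reduced plant. Let
\begin{equation}\label{eq:O}
\mc O\coloneqq\begin{cases}
\prod(\underline v,\bar v)\times\inte K\times\R^N&\text{in (S1)},\\
\inte\mc K\times(-\infty,\bar i_\dc)&\text{in (S2)}.
\end{cases}
\end{equation}

\begin{proposition}[Certificate for the full plant]\label{pr:full}
If $\{\mc H\le h\}\subset\mc O$, then \eqref{eq:plant} has an $h$-certificate on $\mc O$.
\end{proposition}
The proof, by backstepping, is in the Appendix.

\subsection{Limiter Synthesis and Stability Analysis}
Given a certificate $V$ for \eqref{eq:plant}, the coefficient of $m$ in $\dot V$ is
\[
G(x)\coloneqq v_\dc\m B^\top\m L^{-1}\nabla_zV-\frac{1}{c_\dc}\frac{\partial V}{\partial v_\dc}\,i .
\]
Let $\Pi$ be the projection onto the disc $\n m\le\bar\mu$, and let $\chi:\R_{\ge0}\to\R_{\ge0}$ be smooth. We keep the angle dynamics \eqref{eq:angle} and replace \eqref{eq:nom} by
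\begin{subequations}\label{eq:lim}
\begin{align}
m&=\Pi\big(\mu_{\m r}\psi(\theta)-\chi(V)\,G(x)\big),\\
i_{\dc,\m r}&=i_\dc^\star-\kappa\tilde v_\dc-\chi(V)\,\partial V/\partial i_\dc .
\end{align}
\end{subequations}
This law is locally Lipschitz and does not depend on $d$.

\begin{theorem}[Main result: AGAS on the maximal safe set]\label{th:main}
Consider (S1) or (S2), and let \eqref{eq:gain} and Assumption~\ref{as:main} hold. Take any $h_0>0$ with $\{\mc H\le h_0\}\subset\inte\mc S$. There are $V$ and $\chi$ such that the closed loop \eqref{eq:plant}, \eqref{eq:angle}, \eqref{eq:lim} on $\mathbb M^N\times\inte\mc S$ has the following properties.
\begin{enumerate}
\item On $\{\mc H\le h_0\}$, the control coincides with HAC.
\item For every signal $d$, every solution exists for all $t\ge0$ and stays in a compact subset of $\mathbb M^N\times\inte\mc S$. In particular, all limits hold.
\item If $d(t)=d_0$ for all large $t$, then $x(t)\to x^\star$ and each $\theta(t)$ tends to $\theta_{\m r}$ or $\theta_{\m r}+2\pi$.
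\item For $d\equiv d_0$, the equilibrium $(\theta_{\m r},x^\star)$ is asymptotically stable and attracts all initial states outside a null set.
\item The set $\mc S\setminus\inte\mc S$ is null, and no causal controller is safe from any state outside $\mc S$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:O}, $\inte\mc S\subset\mc O$. We work on $\mc O$ and show equality at the end. Choose $h>h_0$ with $\{\mc H\le h\}\subset\mc O$, and take $V$ from Proposition~\ref{pr:full}.

\emph{Choice of gain.} Let $F_k(\theta,x,d)$ be the value of $\dot V$ when $\chi(V)$ is replaced by a constant $k\ge0$. Since $\Pi$ is a monotone map, $G^\top\Pi(\mu_{\m r}\psi(\theta)-kG)$ is nonincreasing in $k$. Its limit is $-\bar\mu\n G$. Each source contributes the additional term $-k(\partial V/\partial i_\dc)^2/\tau_\dc$. Hence $F_k$ is continuous, is nonincreasing in $k$, and tends to the infimum of $\dot V$ over the admissible inputs.

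For $j=0,1,\dots$, consider the compact band $\mathbb M^N\times\{h+j\le V\le h+j+1\}$. By (C3), the increasing open sets $\{F_k(\cdot,\cdot,d_0)<0\}$ cover it, so one of them, with index $k_j$, contains it. By (C4) and compactness of $\mc D$, there is $j_0$ such that for $j\ge j_0$ we can choose $k_j$ to work for all $d$. Choose $\chi$ with $\chi=0$ on $[0,h_0]$ and $\chi\ge k_j$ on $[h+j,h+j+1]$. This gives 1).

\emph{Safety.} Whenever $V\ge h+j_0$, we have $\dot V<0$ for all $\theta$ and $d$. Thus $V(x(t))\le\max\{V(x(0)),h+j_0\}$, and (C1) gives 2).

\emph{Convergence.} For $d=d_0$, we have $\dot V<0$ wherever $V\ge h$. By compactness, the solution enters $\{V\le h\}=\{\mc H\le h\}$ in finite time and stays there. On this set $\nabla V=\nabla\mc H$, so $\dot{\mc H}=F_{\chi(V)}\le F_0$, and $F_0$ is the value of $\dot{\mc H}$ under \eqref{eq:hac}. The angle dynamics are unchanged. Therefore \eqref{eq:diss} holds on this set even while the limiter acts. By LaSalle's principle, the solution converges to one of the $2^N$ equilibria with $x=x^\star$ and each $\tilde\theta\in\{0,2\pi\}$. This gives 3).

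\emph{AGAS.} The function $\mc L$ is a strict local Lyapunov function at $(\theta_{\m r},x^\star)$. Near any other equilibrium, the closed loop is the smooth system \eqref{eq:plant}--\eqref{eq:hac}. Let $\m J$ be its Jacobian there and $\m P$ the Hessian of $\mc L$. Expanding \eqref{eq:diss} to second order gives $\m{PJ}+\m J^\top\m P\prec0$. By the inertia theorem \cite{OS}, $\m J$ then has no imaginary eigenvalues, and it has as many unstable eigenvalues as $\m P$ has negative ones. Each angle with $\tilde\theta=2\pi$ gives $\m P$ the eigenvalue $-1/\eta$. So the local stable manifold is null. The region of attraction is the union of its preimages under the flow at integer times. These flow maps are locally bi-Lipschitz, so the union is null. This gives 4).

\emph{Maximality.} The feedback is safe from every point of the open set $\mc O$, so $\mc O=\inte\mc S$. By Theorem~\ref{th:convex}, $\partial K$ is the boundary of a convex set and hence null. So $\mc S\setminus\mc O$ is null. The rest of 5) was noted after Definition~\ref{de:safe}.
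\end{proof}

\begin{remark}[Scope of the result]
First, the theorem excludes latch-up and persistent loss of synchronism, and the limiter adds no nominal equilibria. Asking for stability, continuity, and operation without fault detection costs only a null set of initial states.

Second, this is an existence result. The function $V$ is built from $K$, for which we give no numerical algorithm, and $\chi(V)$ may be unbounded near $\partial\mc S$.

Last, \eqref{eq:lim} uses the full state and is centralized if $N>1$. Like HAC in \cite{TAD}, it needs the bus angle.
\end{remark}

\section{Converter Networks with Limited Sources}\label{sec:half}
We now turn to (S3). With several dc links, the power of each converter is in general an indefinite quadratic function of the network state, and the averaging in Theorem~\ref{th:convex} fails. Safe solutions can still be shrunk towards a steady state, provided that the dc energies follow a quadratic curve.

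\subsection{Scaling of Safe Solutions}
Let $(y^\circ,m^\circ,i_\dc^\circ)$ be an interior steady state, and suppose that each converter satisfies
\begin{equation}\label{eq:rule}
\bar i_\dc-g_\dc\bar v\ \ge\ \tfrac12\,\bar\mu\,\big(\bar i+\n{i^\circ}\big).
\end{equation}
A bridge draws at most the dc current $\bar\mu\bar i$. If the steady state is \emph{idle}, that is, all $i^\circ=0$, then \eqref{eq:rule} asks for half of this current.

For $\lambda\in[0,1]$, put $(a_2,a_1,a_0)\coloneqq(\lambda^2,2\lambda(1-\lambda),(1-\lambda)^2)$. These weights sum to one. To $(\hat y,\hat m,\hat i_\dc)$ we assign $(y^\lambda,m^\lambda,i_\dc^\lambda)$ by
\begin{subequations}\label{eq:scale}
\begin{align}
z^\lambda&=\lambda\hat z+(1-\lambda)z^\circ,\label{eq:sz}\\
(v_\dc^\lambda)^2&=a_2\hat v_\dc^2+a_1\bar v^2+a_0(v_\dc^\circ)^2,\label{eq:sv}\\
v_\dc^\lambda m^\lambda&=\lambda\hat v_\dc\hat m+(1-\lambda)v_\dc^\circ m^\circ,\label{eq:sm}\\
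v_\dc^\lambda i_\dc^\lambda&=a_2\hat v_\dc\hat i_\dc+a_1q+a_0v_\dc^\circ i_\dc^\circ,
\end{align}
\end{subequations}
where $v_\dc^\lambda>0$ and
\[
q\coloneqq g_\dc\bar v^2+\tfrac12\big(\hat v_\dc\hat m^\top i^\circ+v_\dc^\circ m^{\circ\top}\hat i\,\big).
\]

\begin{lemma}[Scaling]\label{le:scale}
Let \eqref{eq:rule} hold, let $\hat y\in\mc Y$, and let $(\hat m,\hat i_\dc)$ be admissible. Then $(m^\lambda,i_\dc^\lambda)$ is admissible and $y^\lambda\in\mc Y$. For $\lambda<1$, $y^\lambda$ lies in a compact subset of $\inte\mc Y$ that depends only on $\lambda$. For constant $\lambda$, the map \eqref{eq:scale} preserves each of the equations \eqref{eq:dc} and \eqref{eq:ac} separately.
\end{lemma}
\begin{proof}
The claims on $y^\lambda$ follow from \eqref{eq:sz}--\eqref{eq:sv} and $y^\circ\in\inte\mc Y$. Since $\hat v_\dc v_\dc^\circ\le\bar v^2$, we have $\lambda\hat v_\dc+(1-\lambda)v_\dc^\circ\le v_\dc^\lambda$, so $\n{m^\lambda}\le\bar\mu$. By \eqref{eq:rule}, $|q|\le\bar v\,\bar i_\dc$. Jensen's inequality then gives
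\[
|v_\dc^\lambda i_\dc^\lambda|\le\bar i_\dc(a_2\hat v_\dc+a_1\bar v+a_0v_\dc^\circ)\le\bar i_\dc v_\dc^\lambda .
\]

Equation \eqref{eq:ac} is affine in $(z,v_\dc m)$ and hence preserved. Equation \eqref{eq:dc} says that the derivative of $\frac12c_\dc v_\dc^2$ is
\[
P\coloneqq v_\dc i_\dc-g_\dc v_\dc^2-v_\dc m^\top i .
\]
Expand $P^\lambda$ in the weights $a_2,a_1,a_0$. The coefficient of $a_2$ is $\hat P$. That of $a_1$ vanishes by the choice of $q$, and that of $a_0$ is $P^\circ=0$. Thus $P^\lambda=a_2\hat P$, which matches \eqref{eq:sv}.
\end{proof}

\subsection{From Safe to Convergent Control}
A \emph{controller} is now any causal rule that computes an admissible $(m,i_\dc)$ from measured components of $y$. We assume that its closed loops have solutions as long as the signals stay bounded, as is true for open-loop, sampled, and locally Lipschitz laws. It is \emph{robustly safe from} $y_0$ if there is $\delta>0$ with the following property. Along every solution from $y_0$, the $\delta$-ball around $y(t)$ stays in $\mc Y$ for as long as an additive disturbance in \eqref{eq:ac} has norm at most $\delta$. Such a controller may latch up or oscillate forever.

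\begin{theorem}[Recovery under the rating rule]\label{th:half}
Consider (S3), let $x^\star$ be interior, and let \eqref{eq:gain} hold. Suppose that some interior steady state satisfies \eqref{eq:rule}.
\begin{enumerate}
\item Any controller that is robustly safe from $y_0$ can be modified so that, for every $i_\dc(0)\in\mc I$, the plant \eqref{eq:plant} respects all limits, passes to HAC in finite time, and converges to $x^\star$. Besides its previous measurements, each converter uses only its own $(i,v_\dc,i_\dc)$, precomputed constants, the common frame, and a common timer.
\item There is an open set $\mc R\subset\mc K$, with $\mc K\setminus\mc R$ null, such that every $y_0\in\mc R$ has a robustly safe controller.
\end{enumerate}
Thus almost every state in $\mc S$ can be brought safely to $x^\star$.
\end{theorem}
\begin{proof}
1) We choose a small $\lambda_1>0$ and then a small $\varepsilon>0$. The constants in $O(\cdot)$ depend on neither. In the first two phases, each converter applies
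\begin{equation}\label{eq:apply}
m=m^\lambda,\qquad i_{\dc,\m r}=i_\dc+(\tau_\dc/\varepsilon)(i_\dc^\lambda-i_\dc).
\end{equation}
Then $\varepsilon\dot i_\dc=i_\dc^\lambda-i_\dc$, so $i_\dc$ stays in $\mc I$ while $i_\dc^\lambda$ does.

\emph{Phase 1.} Let $\lambda=1-\varepsilon t$ until $\lambda=\lambda_1$. Feed the given controller with a virtual state $\hat y$ and call its output $(\hat m,\hat i_\dc)$. The virtual ac state is $\hat z\coloneqq z^\circ+(z-z^\circ)/\lambda$, which is computed component by component. Each converter simulates its virtual dc voltage by
\[
c_\dc\dot{\hat v}_\dc=\hat i_\dc-g_\dc\hat v_\dc-\hat m^\top\hat i,\qquad\hat v_\dc(0)=v_\dc(0).
\]
Thus $\hat y(0)=y_0$ and $z\equiv z^\lambda$.

Consider the time before $\hat y$ first reaches $\partial\mc Y$. By Lemma~\ref{le:scale}, the error $e\coloneqq v_\dc-v_\dc^\lambda$ satisfies
\[
c_\dc\dot e=-\varepsilon\dot i_\dc-g_\dc e+\varepsilon c_\dc\,\partial_\lambda v_\dc^\lambda,\qquad e(0)=0 .
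\]
So $e'\coloneqq e+\varepsilon i_\dc/c_\dc$ obeys $c_\dc\dot e'=-g_\dc e'+O(\varepsilon)$, which gives $e=O(\varepsilon)$. From \eqref{eq:ac} and \eqref{eq:sm},
\begin{align*}
\m L\dot{\hat z}&=-\m A_0\hat z+b_0+\textstyle\sum\m B\hat v_\dc\hat m+w,\\
w&\coloneqq\lambda^{-1}\big(\textstyle\sum\m B\,e\,m^\lambda+\varepsilon\m L(\hat z-z^\circ)\big)=O(\varepsilon/\lambda_1).
\end{align*}
Hence $\hat y$ solves the given closed loop with disturbance $w$. For small $\varepsilon$ we have $\n w\le\delta$, so $\hat y$ keeps its margin and never reaches $\partial\mc Y$.

Lemma~\ref{le:scale} now gives the limits on $z$, $m$, and $i_\dc$. Since $a_2+a_0\ge\frac12$, \eqref{eq:sv} keeps $v_\dc^\lambda$ in a fixed compact subinterval of $(\underline v,\bar v)$. So $v_\dc=v_\dc^\lambda+O(\varepsilon)$ also respects its limits. The phase ends with $\en{y-y^\circ}=O(\lambda_1+\varepsilon)$.

\emph{Phase 2.} Apply \eqref{eq:scale} and \eqref{eq:apply} to the constant solution $(y^\star,m^\star,i_\dc^\star)$. Let $\lambda$ rise from $0$ to $1$ at rate $\varepsilon$ and then stay at $1$. The points $y^\lambda$ form a compact path of steady states in $\inte\mc Y$ from $y^\circ$ to $y^\star$. Both $y^{\lambda(t)}$ and $(v_\dc+\varepsilon i_\dc/c_\dc,z)$ solve \eqref{eq:dc}--\eqref{eq:ac} with inputs $(m^\lambda,i_\dc^\lambda)$, up to perturbations $O(\varepsilon)$. Lemma~\ref{le:contr} gives $\en{y-y^\lambda}=O(\lambda_1+\varepsilon)$, so the limits hold. Once $\lambda=1$, both $i_\dc$ and $y$ converge exponentially to their set-points.

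\emph{Phase 3.} Take $h_0>0$ with $\{\mc H\le h_0\}\subset\mc Y\times\mc I$. After a waiting time that can be fixed in advance, $\mc H\le h_0$. Start HAC with $\theta=\theta_{\m r}$. By Lemma~\ref{le:hac}, $\mc H\le\mc L\le h_0$ from then on, and $x\to x^\star$.

2) Take $\hat y_0\in\mc K$, a safe solution from it, and a constant $\lambda<1$. By Lemma~\ref{le:scale}, the scaled solution stays in a compact subset of $\inte\mc Y$. By Lemma~\ref{le:contr}, its input, applied in open loop, is robustly safe from every point of an open neighborhood of $y_0^\lambda$. Let $\mc R\subset\mc K$ be the union of all these neighborhoods.

In the coordinates $(v_\dc^2,z)$, the map $\hat y\mapsto y^\lambda$ is affine with determinant $\lambda^{2N+M}$, and it sends $\mc K$ into $\mc R$. So in these coordinates the measure of $\mc R$ is at least $\lambda^{2N+M}$ times the outer measure of $\mc K$, which is finite. Letting $\lambda\to1$ shows that $\mc K\setminus\mc R$ is null.
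\end{proof}

\begin{remark}[Choice of the steady state]
An idle steady state gives the weakest rule, but recovery then passes through nearly zero converter currents. The choice $y^\circ=y^\star$ avoids this. It requires $\bar i_\dc-g_\dc\bar v\ge\bar\mu(\bar i+\n{i^\star})/2$, and this bound is still below the peak bridge current. Neither rule depends on the size or topology of the network, although $\lambda_1$ and $\varepsilon$ do.
\end{remark}

\subsection{Sharpness of the Rating Rule}
\begin{proposition}[Safe but unrecoverable states]\label{pr:sharp}
For every $\rho\in(0,\frac12)$, there is a two-converter plant in (S3) with an interior idle steady state $x^\star$ and with
\[
\bar i_\dc-g_\dc\bar v\ge\rho\,\bar\mu\,\bar i
\]
at both converters, such that no solution within the limits leads from a certain nonempty open subset of $\mc K$ to $y^\star$. This remains true without the lower limits on the source currents.
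\end{proposition}
\begin{proof}
Connect both converters through their RL filters to one lossy capacitor with voltage $v=(v_{\m d},v_{\m q})$, and connect the capacitor to the bus by an RL line. Thus $z=(i_1,i_2,v,i_{\m g})$. Choose the bus voltage so that $v=(1,0)$ when idle. Since $4\rho(1-\rho)<1$, we can pick $a$ with $4\rho<a<1/(1-\rho)$. Define a second ac steady state by
\[
v=(\rho,0),\qquad i_1=\big(a(1-\rho),0\big),
\]
solving the line and capacitor equations for $i_{\m g}$ and $i_2$.

Since $a/4>\rho$, there is $\delta\in(0,\frac12-\rho)$ such that
\begin{equation}\label{eq:strip}
au(1-\delta-u)-\delta\ge\rho(1+\delta)+2\delta\quad\text{if }|u-\tfrac12|\le\delta .
\end{equation}
Define $\mc Z$ by
\[
\n{i_1}\le1,\qquad|v_{\m q}|\le\delta,\qquad i_{1,\m d}\ge a(1-\delta-v_{\m d}),
\]
together with large bounds on $\n{i_2}$, $\n v$, and $\n{i_{\m g}}$. Both steady states lie in $\inte\mc Z$. On $\mc Z$, the capacitor equation gives $\n{\dot v}\le M_v$. None of these choices depends on the filter or dc parameters.

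Give converter 2 ratings so large that they are inactive at both steady states and meet the stated inequality. For converter 1, take $\bar v=(1+\delta)/\bar\mu$, $\underline v=1/\bar\mu$, and $\bar i_\dc=g_\dc\bar v+\rho\bar\mu$. Let its filter parameters $\ell,r$ and its dc parameters be so small that
\[
g_\dc\bar v^2\le\delta,\qquad\tfrac12c_\dc\bar v^2+\tfrac12\ell<2\delta^2/M_v .
\]
At the second steady state, $v^\top i_1<\rho$ and $\n v<1$. Hence, for small $\ell$ and $r$, both steady states are interior with $v_\dc=(1+\delta/2)/\bar\mu$. By Lemma~\ref{le:contr} with constant inputs, $\mc K$ contains an open neighborhood of the second one, on which $v_{\m d}<\frac12-\delta$.

A solution from this neighborhood to $y^\star$ must cross the strip $|v_{\m d}-\frac12|\le\delta$, which takes at least the time $2\delta/M_v$. In the strip, \eqref{eq:strip} gives $v^\top i_1\ge\rho(1+\delta)+2\delta$. The energy $E_1\coloneqq\frac12c_\dc v_\dc^2+\frac12\ell\n{i_1}^2$ of converter 1 then satisfies
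\[
\dot E_1\le\bar v\,\bar i_\dc-v^\top i_1\le g_\dc\bar v^2-2\delta\le-\delta .
\]
So $E_1$ would drop by at least $2\delta^2/M_v$, which exceeds its largest allowed value. No lower source limit was used.
\end{proof}

Thus Theorem~\ref{th:main} does not extend to two source-limited converters without a further condition. The example uses a voltage-support rule and a window on $v_{\m q}$ in addition to current limits. We do not know whether one half remains optimal when $\mc Z$ contains only magnitude limits.

\section{Summary and Outlook}\label{sec:end}
In settings (S1) and (S2), if the operating point can be protected with a margin, HAC with a static state-feedback limiter is safe and almost globally stable on the interior of the maximal safe set. In (S3), almost every safe state is recoverable under the rating rule \eqref{eq:rule}, whose factor one half is sharp for convex ac limits. All results assume a strictly passive linear network, consistent set-points, and a shared bus angle. Open problems include 1) computing certificates whose domains approach the maximal safe set, 2) replacing the bus angle by local measurements, and 3) extending the results to grids with synchronous machines.

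\appendix[Proof of Technical Results]
\begin{proof}[Proof of Lemma~\ref{le:hac}]
Let $s\coloneqq\sin(\tilde\theta/2)$, so that $\n{m-m^\star}=2\mu_{\m r}|s|$. Differentiation gives
\begin{align*}
\dot{\mc L}=-\tilde z^\top\m A_0\tilde z+\sum\Big[&-\frac{\tilde i_\dc^2}{\kappa}-g_\dc\tilde v_\dc^2+2s\tilde v_\dc-\frac{2\gamma}{\eta}s^2\\
&+(m-m^\star)^\top(v_\dc^\star\tilde i-\tilde v_\dc i^\star)\Big].
\end{align*}
Choose $g'\in(0,g_\dc)$ such that \eqref{eq:gain} holds with $g'$ in place of $g_\dc$. By Young's inequality, the cross terms of one converter are at most
\[
g'\tilde v_\dc^2+\frac r2\n{\tilde i}^2+2s^2\Big(\frac{1+(\mu_{\m r}\n{i^\star})^2}{g'}+\frac{(\mu_{\m r}v_\dc^\star)^2}{r}\Big).
\]
Since $\sum r\n{\tilde i}^2\le\tilde z^\top\m A_0\tilde z$, this proves \eqref{eq:diss}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:tan}]
In (S2) we may assume $n_E\le0$, so $\Lambda_d(\cdot,n)$ is finite and continuous. Let $t_j\coloneqq(\n{\xi_j(0)-\xi}+1/j)^{1/2}$, and let $\xi_j'\in S$ be the mean of $\xi_j$ over $[0,t_j]$ for large $j$. Jensen's inequality gives
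\[
\Lambda_d(\xi_j',n)\le n^\top\big(\xi_j(t_j)-\xi_j(0)\big)/t_j\le-\beta+t_j .
\]
Any limit point $\xi'\in S$ thus satisfies $\Lambda_d(\xi',n)\le-\beta$. Since $\dot z$ is bounded, $z'=z$, which settles (S1). In (S2), $\dot E$ is bounded above, so $E'\le E$. If $n_E<0$, then $n^\top\xi'\le n^\top\xi$ forces $E'=E$. If $n_E=0$, then \eqref{eq:Lambda} is nonincreasing in $E$, so $\Lambda_d(\xi,n)\le\Lambda_d(\xi',n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:full}]
Starting from Proposition~\ref{pr:cert}, we turn an input $a$ into a state. In (S1) we do this for $a=v_\dc$ and then for $a=i_\dc$. In (S2) we return to the coordinates $y$ and do it for $a=i_\dc$.

In each step we have an $h$-certificate $V$ on an open set $\mc O_\zeta$ for a plant with state $\zeta$ and inputs $(a,m)$. The input $a$ ranges over a product of intervals $\mc A$. The minimum of $\dot V$ over $m$ is affine in $a$. In the extended plant, each component of $\dot a$ can be set freely by an unconstrained input. The energy gains the terms $\frac12\sum\omega(a-a^\star)^2$, with $\omega=c_\dc$ or $\omega=\tau_\dc/\kappa$.

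Call $a\in\inte\mc A$ \emph{good} at $\zeta$ if some admissible $m$ gives $\dot V<0$ for $d_0$, and \emph{robustly good} if it does so for all $d$. Both sets of values are convex, and both properties persist near $\zeta$. Good values exist for $\zeta\ne\zeta^\star$ by (C3), since a strict inequality allows $a$ to be moved into $\inte\mc A$. Robustly good values exist outside a compact set by (C4). By (C2) and Lemma~\ref{le:contr}, $a^\star$ is good on a neighborhood of $\{\mc H_\zeta\le h\}$, except at $\zeta^\star$. A partition of unity therefore gives a smooth $\hat a:\mc O_\zeta\to\inte\mc A$ that equals $a^\star$ on $\{\mc H_\zeta\le h\}$, is good for $\zeta\ne\zeta^\star$, and is robustly good outside a compact set $Q$.

For each component of $a$, let $\varphi$ be an increasing diffeomorphism of its open interval onto $\R$ that is the identity where $\frac12\omega(a-a^\star)^2\le h$. This is possible because $\{\mc H\le h\}\subset\mc O$. On $\mc O_\zeta\times\inte\mc A$, define
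\[
V^+(\zeta,a)\coloneqq V(\zeta)+\tfrac12\sum\omega\big(\varphi(a)-\varphi(\hat a(\zeta))\big)^2 .
\]
On a sublevel set, $\zeta$ stays in a compact set and $\varphi(a)$ is bounded, which gives (C1).

If $\mc H_\zeta>h$, then $V^+>h$. If $\mc H_\zeta\le h$, then $\hat a=a^\star$. In that case $V^+$ equals the extended energy when all components of $a$ lie in the identity ranges, and it exceeds $h$ otherwise. This gives (C2).

If $a\ne\hat a(\zeta)$, then $\partial V^+/\partial a\ne0$, and the unconstrained input makes $\dot V^+<0$ for all $d$. If $a=\hat a(\zeta)$, then $\dot V^+=\dot V$. This gives (C3), and it gives (C4) outside the compact graph of $\hat a$ over $Q$.
\end{proof}

\end{document}
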